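\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\reel}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\EQ}[1]{(\ref{#1})}
\newcommand{\SC}[1]{Section~\ref{#1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\def\mA{\bm{A}} \def\mB{\bm{B}} \def\mD{\bm{D}} \def\mG{\bm{G}}
\def\mI{\bm{I}} \def\mK{\bm{K}} \def\mL{\bm{L}} \def\mZ{\bm{Z}}
\def\mO{\bm{\Omega}}
\def\va{\bm{a}} \def\vb{\bm{b}} \def\vc{\bm{c}} \def\vg{\bm{g}}
\def\vh{\bm{h}} \def\vp{\bm{p}} \def\vq{\bm{q}} \def\vr{\bm{r}}
\def\vu{\bm{u}} \def\vv{\bm{v}} \def\vw{\bm{w}} \def\vx{\bm{x}}
\def\vy{\bm{y}} \def\vz{\bm{z}}
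\def\hw{\hat{\bm{w}}} \def\vth{\bm{\theta}} \def\vxi{\bm{\xi}}

\title{Kaczmarz Algorithms for Convex Inequalities\\ with Pruned Volume Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear equations, the block Kaczmarz algorithm with volume sampling has a rate bound that is fixed by the spectrum and survives a few arbitrarily large singular values. We prove the corresponding result for inequalities. Let $\mA\vx\le\vb$ be feasible with Hoffman constant $H$, and let $\rho_n=\vol_n/\vol_{n-1}$, where $\vol_n$ is the $n^{\rm th}$ elementary symmetric polynomial of the squared singular values of $\mA$. At every point, projecting onto some block of $n$ inequalities removes at least a fraction $1/(1+H^2\rho_n)$ of the squared distance to the feasible set. The same holds for convex inequalities with an error bound, with $\rho_n$ maximized over their subgradient matrices. The proof introduces pruned volume sampling, which rounds a nonnegative vector to an unbiased, nonnegative, $n$-sparse one with no more variance than volume sampling incurs when signs are ignored. It also yields spectral forms of the theorems of Carath\'eodory and Helly, with equality for the regular simplex. Our blocks depend on the iterate and are found from an auxiliary convex problem, and we show that blocks drawn independently of $\vb$ can need exponentially many more steps. With a constant-factor loss relative to a tail bound on $\rho_n$, the auxiliary problem for linear inequalities has only $O(n)$ variables, and the rate extends to block Gauss-Seidel for positive definite quadratics with separable convex terms.
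\end{abstract}

\section{Introduction}

The method of alternating projections finds a point in an intersection of convex sets by projecting onto a few of them at a time. For hyperplanes it is the Kaczmarz algorithm, for halfspaces it is the relaxation method of \citet{agmon} and \citet{motzkin}, and for general sets it is known as POCS. With one constraint per step, equations and inequalities obey the same theory. Sampling rows by squared length removes a fraction $\sigma_{\min}^2/\norm{\mA}_F^2$ of the expected squared error for equations \citep{strohmer}, and the same bound holds for inequalities once $1/\sigma_{\min}$ is replaced by the Hoffman constant $H$ \citep{leventhal}.

With $n>1$ constraints per step the two theories have diverged. For equations, \citet{entezari} computed the expected projector under volume sampling and identified it with the $n^{\rm th}$ step of the Faddeev--LeVerrier recursion. Related formulas for coordinate descent are due to \citet{rodomanov} and \citet{mutny}. The resulting rate stays bounded away from zero however large the top $n-1$ singular values become. This effect started a line of solvers that outperform Krylov methods on spectra with outliers \citep{derezinski-yang, derezinski-sidford}.

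For inequalities we know of no such result. \citet{briskman} project onto blocks of inequalities under an obtuseness condition on the partition, and \citet{necoara} average the projections onto single sets. The fraction that these analyses guarantee is at most of order $1/(H^2\norm{\mA}^2)$ for every block size, so one large singular value slows them down. Greedy selection \citep{deloera} still projects onto one halfspace at a time. The algorithms of \citet{clarkson} are insensitive to conditioning, but their blocks are larger than the dimension.

The obstacle is one of signs. The projection onto a block of halfspaces needs nonnegative multipliers, whereas the identities behind volume sampling use multipliers of both signs. We show that nonnegativity can be imposed at no cost. The volume sampling distribution is gradually concentrated on a single block, and a row is deleted when its mean multiplier reaches zero. An interlacing argument shows that such a deletion never increases the variance. As a result the spectral quantity that governs equations also governs inequalities, with the same block size and the same constant.

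The result is of geometric interest as well. It shows that the mean of a finitely supported distribution with covariance $\bm\Sigma$ lies within squared distance $\vol_n(\bm\Sigma)/\vol_{n-1}(\bm\Sigma)$ of a convex combination of $n$ of its points. This single bound contains both Maurey's lemma \citep{pisier} and Carath\'eodory's theorem.

Our rates count block projections. The blocks depend on the current iterate, and selecting one involves all of the constraints. We show that sampling from $\mA$ alone cannot achieve these rates, and we give a second rule whose selection step is a low-dimensional problem.

\section{Projection Algorithms for Inequalities}\label{sec:setting}

Let $f_1,\dots,f_M:\reel^N\to\reel$ be convex and fix a block size $1\le n\le M$. For $S\subset[M]$ write
\[
C_S:=\{\vy: f_i(\vy)\le0 \text{ for all } i\in S\},\qquad C:=C_{[M]}.
\]
The main example is a system $\mA\vx\le\vb$ with rows $\va_i^T$, for which $f_i(\vy)=\va_i^T\vy-b_i$. An equation is represented by $|\va_i^T\vy-b_i|$, and a nonempty closed convex set by the distance to it. The block Kaczmarz algorithm chooses a block $S$ and takes $\vx_{t+1}$ to be the orthogonal projection of $\vx_t$ onto $C_S$. We write $s_+=\max(s,0)$, and the distance to the empty set is $+\infty$.

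\subsection{Convergence Rate}

Suppose that $C$ is nonempty. Since $C\subset C_S$, the Pythagorean inequality for projections gives
\begin{equation}\label{eq:pyth}
\dist^2(\vx_{t+1},C)\le\dist^2(\vx_t,C)-\dist^2(\vx_t,C_S).
\end{equation}
A good block is therefore one that is far from the iterate. The system has an \emph{error bound} with constant $H$ if $C$ is nonempty and
\begin{equation}\label{eq:hoffman}
\dist^2(\vy,C)\le H^2\sum_i f_i(\vy)_+^2\qquad\text{for all }\vy.
\end{equation}
Every feasible linear system has one \citep{hoffman}. We compare the progress of a block with the penalized distance
\begin{equation}\label{eq:env}
D_\rho(\vx):=\min_{\vy}\Big\{\norm{\vy-\vx}^2+\frac1\rho\sum_i f_i(\vy)_+^2\Big\},\qquad\rho>0.
\end{equation}
Under \EQ{eq:hoffman} we have $\dist(\vx,C)\le\norm{\vx-\vy}+H(\sum_if_i(\vy)_+^2)^{1/2}$ for every $\vy$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:envbound}
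D_\rho(\vx)\ge\frac{\dist^2(\vx,C)}{1+H^2\rho}.
\end{equation}

For linear inequalities, distances are certified by multipliers. Let $\vr=\mA\vx-\vb$ and $\mK=\mA\mA^T$. If $\vw\ge0$ is supported in $S$ and $\vy\in C_S$, then $2\vr^T\vw\le2\vw^T\mA(\vx-\vy)\le\vw^T\mK\vw+\norm{\vx-\vy}^2$. Hence
\begin{equation}\label{eq:dual}
\dist^2(\vx,C_S)\ge2\vr^T\vw-\vw^T\mK\vw .
\end{equation}
Our task is to make a multiplier sparse while keeping it nonnegative and keeping the right side large.

\subsection{Volume Sampling}

For a symmetric $M\times M$ matrix $\mK$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and principal submatrices $\mK_S$, let $\vol_n(\mK):=\sum_{|S|=n}\det\mK_S$, with $\vol_0=1$ and $\vol_{-1}=0$. This is the $n^{\rm th}$ elementary symmetric polynomial of the eigenvalues, and we also write it as $\vol_n(\lambda)$. For nonnegative eigenvalues define
\begin{equation}\label{eq:rho}
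\rho_n:=\frac{\vol_n}{\vol_{n-1}},\qquad\text{with }\rho_n:=0\text{ if }\vol_n=0.
\end{equation}
The list $\lambda$ with its $i^{\rm th}$ entry removed is $\lambda_{-i}$. The following facts are standard. Part (b) is from \citet{guruswami}.

\begin{lemma}\label{lem:rho}
On nonnegative summable sequences $\lambda$:
\begin{enumerate}
\item[(a)] $\rho_n$ is nondecreasing in each $\lambda_i$;
\item[(b)] $\rho_n\le\frac1{n-k}\sum_{i>k}\lambda_i$ for every $0\le k<n$;
\item[(c)] $\rho_n$ is continuous in the $\ell_1$ norm.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) we may assume $\vol_n>0$. Put $e_j=\vol_j(\lambda_{-i})$. Then $\rho_n=(e_n+\lambda_ie_{n-1})/(e_{n-1}+\lambda_ie_{n-2})$. Its derivative in $\lambda_i$ has the sign of $e_{n-1}^2-e_ne_{n-2}$, which is nonnegative by Newton's inequalities. For (b), every $n$-set has at least $n-k$ indices above $k$, so $(n-k)\vol_n\le\vol_{n-1}\sum_{i>k}\lambda_i$. Part (c) is clear where $\vol_{n-1}>0$. Elsewhere fewer than $n-1$ entries are nonzero, and (b) with $k=n-1$ applies.
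\end{proof}

Let $\mK$ be positive definite. Volume sampling \citep{deshpande2006} draws an $n$-set $S$ with probability $\det\mK_S/\vol_n(\mK)$. Define
\[
\mO(\mK):=\E\big[\mK_S^{-1}\big],
\]
where each inverse is padded with zeros to size $M\times M$. Summing the identity $\det(\mK_S-\vr_S\vr_S^T)=(1-\vr_S^T\mK_S^{-1}\vr_S)\det\mK_S$ over $S$ gives
\begin{equation}\label{eq:rankone}
\vol_n(\mK-\vr\vr^T)=\vol_n(\mK)\,\big(1-\vr^T\mO(\mK)\vr\big).
\end{equation}
The left side is unchanged when $\mK$ and $\vr$ are rotated together. So $\mO=\mO(\mK)$ can be read off from the diagonal case, where $\mO_{ii}=\vol_{n-1}(\lambda_{-i})/\vol_n(\lambda)$. If $\mK\vu_i=\lambda_i\vu_i$, then
\begin{equation}\label{eq:omega}
\mO^{-1}\vu_i=\big(\lambda_i+\rho_n(\lambda_{-i})\big)\vu_i,
\qquad\text{and so}\qquad
\mO^{-1}\preceq\mK+\rho_n(\mK)\mI
\end{equation}
by Lemma~\ref{lem:rho}(a). Equivalently, $\vol_n\mO=\sum_{p=1}^{n}(-1)^{p-1}\vol_{n-p}\mK^{p-1}$. For $\mK=\mA\mA^T$ the expected projector is $\mA^T\mO\mA$, and this is the polynomial formula of \citet{entezari}.

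\section{Results}\label{sec:results}

Our main theorem concerns the procedure of \SC{sec:procedure}. Its input includes a set $J$ of \emph{protected} coordinates, which must remain nonnegative.

\begin{theorem}[Pruned Volume Sampling]\label{thm:main}
Let $\mK$ be an $M\times M$ positive definite matrix, let $J\subset[M]$, and let $\vw\in\reel^M$ be nonnegative on $J$. With $O(nM^4)$ arithmetic operations and at most $2M$ biased coin flips, pruned volume sampling returns a random $n$-set $S$ and a vector $\hw$ that is supported in $S$ and nonnegative on $J$, such that
\begin{equation}\label{eq:main}
\E[\hw]=\vw,\qquad
\E\big[\hw^T\mK\hw\big]\ \le\ \vw^T\mO(\mK)^{-1}\vw\ \le\ \vw^T\mK\vw+\rho_n(\mK)\norm{\vw}^2 .
\end{equation}
If $J$ is empty, $S$ is an ordinary volume sample and the first inequality is an equality.

If $\mK$ is only positive semidefinite and $\rho>\rho_n(\mK)$, the procedure applied to $\mK+\delta\mI$ for small $\delta>0$ gives $\E[\hw^T\mK\hw]\le\vw^T\mK\vw+\rho\norm{\vw}^2$.
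\end{theorem}

For the system $f_1,\dots,f_M$, let $\rho_n^\star$ be the supremum of $\rho_n(\mG\mG^T)$ over all points $\vy$ and all matrices $\mG$ whose $i^{\rm th}$ row is a subgradient of $f_i$ at $\vy$. We assume that it is finite, as it is for Lipschitz functions. For a linear system it is simply $\rho_n(\mA\mA^T)$.

\begin{theorem}[Convergence Rate]\label{thm:rate}
Let $\rho>\rho_n^\star$. For every $\vx$, pruned volume sampling applied to the multipliers of problem \EQ{eq:env} returns a block of $n$ constraints with
\begin{equation}\label{eq:progress}
\E\dist^2(\vx,C_S)\ge D_\rho(\vx).
\end{equation}
If the system has an error bound with constant $H$, the block Kaczmarz algorithm with these blocks satisfies
\begin{equation}\label{eq:rate}
\E\dist^2(\vx_t,C)\le\Big(1-\frac1{1+H^2\rho}\Big)^t\dist^2(\vx_0,C).
\end{equation}
If the farthest block of size $n$ is used at every step, \EQ{eq:rate} holds without the expectation and with $\rho=\rho_n^\star$.
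\end{theorem}

For linear inequalities with singular values $\sigma_1\ge\sigma_2\ge\cdots$, Lemma~\ref{lem:rho}(b) shows that for every $k<n$,
\[
O\Big(\Big(1+\frac{H^2}{n-k}\sum_{i>k}\sigma_i^2\Big)\log\frac1\epsilon\Big)
\]
block projections reduce the expected squared distance by a factor $\epsilon\le 1/2$. The $k$ largest singular values do not appear.

The middle expression in \EQ{eq:main} recovers the earlier rates exactly. For $n=1$ we have $\mO=\mI/\norm{\mA}_F^2$, and $\vw=\mO\vr_+$ in \EQ{eq:dual} gives the fraction $1/(H^2\norm{\mA}_F^2)$ of \citet{leventhal}. For consistent equations no coordinate needs protection, and $\vw=\mO\vr$ gives the progress $\vr^T\mO\vr$ of the expected projector of \citet{entezari}. (For singular $\mK$ these are limits as $\delta\to0$.)

Inequality \EQ{eq:progress} does not assume feasibility, so it can be read as a Helly-type theorem.

\begin{corollary}[Spectral Helly Theorem]\label{cor:helly}
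Suppose that every $n$ of the inequalities $f_i\le0$ have a common solution within distance $R$ of $\vx$. Then there is a point $\vy$ with $\norm{\vy-\vx}\le R$ and
\[
\sum_if_i(\vy)_+^2\le\rho_n^\star\,\big(R^2-\norm{\vy-\vx}^2\big).
\]
\end{corollary}

When the $f_i$ are distances to convex sets and $n\le N+1$, Newton's inequalities give $\rho_n^\star\le M(N-n+1)/(nN)$. At $n=N+1$ the corollary is then Helly's theorem. For smaller $n$ it is a mean-square form of the dimension-free Helly theorem of \citet{adiprasito}. It is stronger whenever the normals to the sets have a decaying spectrum.

\begin{corollary}[Spectral Carath\'eodory Theorem]\label{cor:cara}
Let $X$ be a random vector with values in a subset $\mathcal X$ of a separable Hilbert space, with $\E\norm{X}^2<\infty$ and covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Then
\[
\inf\Big\|\E X-\sum_{i=1}^nq_i\vx_i\Big\|^2\ \le\ \rho_n(\lambda)\ \le\ \min_{k<n}\frac1{n-k}\sum_{i>k}\lambda_i,
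\]
where the infimum is over $\vx_1,\dots,\vx_n\in\mathcal X$ and weights $q_i\ge0$ with sum $1$. It is attained if $\mathcal X$ is finite.
\end{corollary}

The case $k=0$ is Maurey's lemma, and $n=N+1$ in $\reel^N$ is Carath\'eodory's theorem. If $X$ is the feature map of a kernel at a random point, the norm on the left is the worst-case error of a quadrature rule with convex weights. The $\lambda_i$ are then bounded by the Mercer eigenvalues. With signed weights, bounds of this form come from continuous volume sampling \citep{belhadji}. With convex weights, \citet{hayakawa} obtain a bound of the order of the whole tail sum. For eigenvalues $O(i^{-\alpha})$ with $\alpha>1$ the tail sum is $O(n^{1-\alpha})$, while the corollary gives $O(n^{-\alpha})$.

The rule in Theorem~\ref{thm:rate} is expensive, since it solves \EQ{eq:env} at every step. For linear problems a much cheaper rule attains the tail bound of Lemma~\ref{lem:rho}(b) up to constants. It also applies to the block Gauss-Seidel algorithm, which minimizes
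\begin{equation}\label{eq:composite}
\phi(\vx)=\vx^T\mA\vx-2\vb^T\vx+\sum_{i=1}^N\psi_i(x_i)
\end{equation}
exactly over the coordinates in $S$. Here $\mA$ is positive definite and the $\psi_i$ are closed proper convex functions. This covers bound constraints and $\ell_1$ penalties; see \citet{richtarik} for randomized coordinate descent on such problems.

\begin{theorem}[Low-Dimensional Selection]\label{thm:cheap}
Let $\mK=\mA\mA^T$ for Kaczmarz, and let $\mK=\mA$ and $M=N$ for Gauss-Seidel. Let $\lambda_1\ge\dots\ge\lambda_M$ be the eigenvalues of $\mK$. Suppose that $k\ge1$, $3k+1\le M$, and $\bar\rho:=\frac5k\sum_{i>k}\lambda_i>0$. There is a randomized rule with blocks of size at most $3k+1$ such that:
\begin{enumerate}
\item[(a)] for a feasible system $\mA\vx\le\vb$ with Hoffman constant $H$, \EQ{eq:rate} holds with $\rho=\bar\rho$;
\item[(b)] for \EQ{eq:composite} with $\phi(\vx_0)<\infty$,
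\[
\E\phi(\vx_t)-\min\phi\le\Big(1-\frac{\lambda_N}{\lambda_N+\bar\rho}\Big)^t\big(\phi(\vx_0)-\min\phi\big).
\]
\end{enumerate}
Given the residual $\mA\vx_t-\vb$, the entries and leading $2k$ eigenpairs of $\mK$, and $\lambda_N$ in case (b), selecting a block takes one convex problem in $2k$ variables and $O(Mk^3)$ further operations.
\end{theorem}

Both rules look at the iterate. No rule that depends only on $\mA$, ordinary volume sampling included, can replace them.

\begin{theorem}[Sampling from $\mA$ Alone]\label{thm:oblivious}
For every $n\ge2$ there are a $4n\times n$ matrix $\mA$ with $\rho_n(\mA\mA^T)<4n$ and a point $\vx_0$ with the following property. Consider any random sequence of blocks of size at most $2n$ whose law does not depend on $\vb$. Then for some $\vb$ the system $\mA\vx\le\vb$ has an error bound with $H=1$, $\dist(\vx_0,C)=1$, and $\dist(\vx_t,C)\ge1/2$ at $t=2^{n-1}$ with probability at least $1/2$.
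\end{theorem}

On these systems Theorem~\ref{thm:rate} halves the expected squared distance in $O(n)$ steps, using blocks of size $n$.

\section{Volume Sampling With Pruning}

We first show that a row with zero multiplier can be deleted without loss. We then build the sampler around this fact and apply it to projections.

\subsection{Deleting a Row}

\begin{lemma}[Deletion]\label{lem:delete}
Let $\mK$ be positive definite of order $M>n$. Let $\mK'$ be $\mK$ without its $j^{\rm th}$ row and column. If $w_j=0$ and $\vw'$ is $\vw$ without that entry, then
\[
\vw'^T\mO(\mK')^{-1}\vw'\le\vw^T\mO(\mK)^{-1}\vw .
\]
\end{lemma}
\begin{proof}
Take $j=M$, and write $\mO=\mO(\mK)$ and $\mO'=\mO(\mK')$. We claim that every $\vr'\in\reel^{M-1}$ has an extension $\vr=(\vr',r_M)$ with
\begin{equation}\label{eq:extend}
\vr^T\mO\vr\le\vr'^T\mO'\vr' .
\end{equation}
This proves the lemma. Indeed, for $\vr'=\mO'^{-1}\vw'$,
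\[
\vw^T\mO^{-1}\vw\ge2\vw^T\vr-\vr^T\mO\vr\ge2\vw'^T\vr'-\vr'^T\mO'\vr'=\vw'^T\mO'^{-1}\vw'.
\]

The claim is trivial for $\vr'=\bm0$, so scale $\vr'$ to have $\vr'^T\mO'\vr'=1$. By \EQ{eq:rankone}, the matrix $\mB'=\mK'-\vr'\vr'^T$ has $\vol_n(\mB')=0$. Its order is at least $n$, so it is not positive definite. Let $\vv$ be an eigenvector of $\mB'$ with eigenvalue $\beta\le0$. Since $\vv^T\mK'\vv>0$, we have $\vv^T\vr'\ne0$.

Let $\vc$ be the last column of $\mK$ without its last entry. Choose
\[
r_M=\frac{\vv^T\vc}{\vv^T\vr'},\qquad\mB=\mK-\vr\vr^T .
\]
With this choice $(\vv,0)$ is an eigenvector of $\mB$, again with eigenvalue $\beta$. The form $\mB$ is positive definite on the hyperplane $\vr^\perp$, so it has at most one nonpositive eigenvalue. Its restriction $\mB_+$ to $(\vv,0)^\perp$ is therefore positive definite.

The restriction $\mB'_+$ of $\mB'$ to $\vv^\perp$ is the compression of $\mB_+$ to a hyperplane. It is positive definite of order $M-2\ge n-1$, so $\vol_{n-1}(\mB_+')>0$. Cauchy interlacing and Lemma~\ref{lem:rho}(a) give $\rho_n(\mB_+)\ge\rho_n(\mB'_+)$. Now separate the eigenvalue $\beta$ from the others:
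\[
0=\vol_n(\mB')=\vol_{n-1}(\mB'_+)\big(\rho_n(\mB'_+)+\beta\big),\qquad
\vol_n(\mB)=\vol_{n-1}(\mB_+)\big(\rho_n(\mB_+)+\beta\big).
\]
The first identity gives $\beta=-\rho_n(\mB'_+)$, and the second then gives $\vol_n(\mB)\ge0$. By \EQ{eq:rankone} this says $\vr^T\mO\vr\le1$, which is \EQ{eq:extend}.
\end{proof}

\subsection{The Sampling Procedure}\label{sec:procedure}

The procedure combines two familiar devices. One is conditioning a volume sample on one row at a time, in the spirit of \citet{deshpande-rademacher}. The other is moving a vector of weights until an entry vanishes, as in the usual proof of Carath\'eodory's theorem.

A \emph{state} consists of:
\begin{itemize}
\item disjoint sets $T$ of taken rows and $V$ of undecided rows, with union $U$, such that $|T|\le n\le|U|$, and $V=\emptyset$ if $|T|=n$;
\item weights $z_i>0$ for $i\in V$;
\item a vector $\vw$ that is supported in $U$ and nonnegative on $J$.
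\end{itemize}
It defines a distribution on the $n$-sets $S$ with $T\subset S\subset U$, and a matrix:
\[
\mu(S)\propto\det\mK_S\prod_{i\in S\cap V}z_i,\qquad\mO_\mu:=\E_\mu\big[\mK_S^{-1}\big].
\]
Every row of $U$ lies in a block of positive probability, so $\mO_\mu$ is positive definite on $\reel^U$. We write $\mO_\mu^{-1}$ for its inverse there. The \emph{energy} of the state is $Q:=\vw^T\mO_\mu^{-1}\vw$.

Pruned volume sampling starts from $T=\emptyset$, $V=[M]$, $z_i=1$ and the given $\vw$. While $|U|>n$ it makes one of two moves.

\paragraph{Prune.} If $w_j=0$ for some $j\in U\cap J$, remove $j$ from $T$ or $V$, whichever contains it. The vector $\vw$ is unchanged.

\paragraph{Split.} Otherwise pick any $i\in V$. Since $|T|<n<|U|$, the probability $\pi=\mu(i\in S)$ lies strictly between $0$ and $1$. Put $\vr=\mO_\mu^{-1}\vw$, and for $0\le s\le1$ define
\[
\mu_s:=(1-s)\,\mu(\,\cdot\mid i\notin S)+s\,\mu(\,\cdot\mid i\in S),\qquad\vw(s):=\mO_{\mu_s}\vr .
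\]
The map $s\mapsto\vw(s)$ is affine, and $\vw(\pi)=\vw$ is strictly positive on $U\cap J$. So the values $s\in[0,1]$ at which $\vw(s)$ is nonnegative on $J$ form an interval $[s_-,s_+]$ with $s_-<\pi<s_+$. Draw $s\in\{s_-,s_+\}$ with mean $\pi$, and replace $(\mu,\vw)$ by $(\mu_s,\vw(s))$. This is again a state, obtained as follows.
\begin{itemize}
\item If $s=0$, remove $i$ from $V$.
\item If $s=1$, move $i$ to $T$, and empty $V$ if now $|T|=n$.
\item If $0<s<1$, multiply $z_i$ by $s(1-\pi)/((1-s)\pi)$.
\end{itemize}

When $|U|=n$ the procedure returns $S=U$ and the current vector as $\hw$.

\begin{lemma}\label{lem:energy}
A split preserves the expectations of $\vw$ and $Q$. A prune preserves $\vw$ and does not increase $Q$.
\end{lemma}
\begin{proof}
After a split the vector is $\mO_{\mu_s}\vr$ and the energy is $\vr^T\mO_{\mu_s}\vr$. Both are affine in $s$, and $\E[s]=\pi$.

For a prune, suppose first that $T=\emptyset$, and let $\mZ=\diag(z_i)$. Then $\mu$ is volume sampling for $\tilde\mK=\mZ^{1/2}\mK_U\mZ^{1/2}$, and $\mO_\mu=\mZ^{1/2}\mO(\tilde\mK)\mZ^{1/2}$. The same holds after the deletion. Lemma~\ref{lem:delete}, applied to $\tilde\mK$ and $\mZ^{-1/2}\vw$, shows that the energy does not increase.

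For general $T$, treat its rows as undecided, with a common weight $z$, and let $z\to\infty$. The distributions on subsets of $U$ and of $U\setminus\{j\}$ converge to those of the states before and after the prune. The limiting matrices are positive definite on $\reel^U$ and $\reel^{U\setminus\{j\}}$ respectively. Hence the inverses converge and the inequality passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The integer $|U|+|V|$ starts at $2M$. It decreases at every prune and at every split with $s\in\{0,1\}$. A split with $0<s<1$ makes a coordinate in $U\cap J$ vanish, so it is followed by a prune. Thus there are at most $2M$ splits and at most $M$ prunes.

In the final state $\mu$ is a point mass at $S$, so $\mO_\mu=\mK_S^{-1}$ and $Q=\hw^T\mK\hw$. Initially $Q=\vw^T\mO(\mK)^{-1}\vw$. Lemma~\ref{lem:energy} and \EQ{eq:omega} now give \EQ{eq:main}. If $J$ is empty there are no prunes, and every split reveals whether $i\in S$ with the correct conditional probability. In that case $S$ is a volume sample and $Q$ is a martingale.

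Each move needs $\mO_\mu$ for at most three distributions. Write $S=T\cup S'$, let $\mK^\circ$ be the Schur complement of $\mK_T$ in $\mK_U$, and let $\vr^\circ=\vr_V-\mK_{VT}\mK_T^{-1}\vr_T$. For every $\vr$,
\[
\det\mK_S=\det\mK_T\det\mK^\circ_{S'},\qquad
\vr_S^T\mK_S^{-1}\vr_S=\vr_T^T\mK_T^{-1}\vr_T+(\vr^\circ_{S'})^T(\mK^\circ_{S'})^{-1}\vr^\circ_{S'} .
\]
So $\mO_\mu$ is obtained from weighted volume sampling of size $n-|T|$ for $\mK^\circ$. The Faddeev--LeVerrier recursion evaluates the required polynomial in $O(nM^3)$ operations.

For semidefinite $\mK$, use Lemma~\ref{lem:rho}(c) to choose $\delta>0$ with $\delta+\rho_n(\mK+\delta\mI)\le\rho$.
\end{proof}

\subsection{From Multipliers to Projections}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\vy$ be the minimizer in \EQ{eq:env}, and put $w_i=f_i(\vy)_+/\rho$. Optimality provides subgradients $\vg_i\in\partial f_i(\vy)$ with $\vx-\vy=\sum_iw_i\vg_i$. Let $\mK$ be their Gram matrix, so that $\rho_n(\mK)<\rho$. By convexity the set $\{f_i\le0\}$ is contained in
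\[
\{\vz: f_i(\vy)+\vg_i^T(\vz-\vy)\le0\}.
\]
The residual of this linear inequality at $\vx$ is $r_i=f_i(\vy)+\vg_i^T(\vx-\vy)$. Both $\vr^T\vw$ and $\vw^T(\mK+\rho\mI)\vw$ equal $\norm{\vx-\vy}^2+\rho\norm{\vw}^2$, which is $D_\rho(\vx)$. Therefore
\begin{equation}\label{eq:attain}
2\vr^T\vw-\vw^T(\mK+\rho\mI)\vw=D_\rho(\vx).
\end{equation}
Apply Theorem~\ref{thm:main} with $J=[M]$, and then \EQ{eq:dual} to the linearized system:
\[
\E\dist^2(\vx,C_S)\ge\E\big[2\vr^T\hw-\hw^T\mK\hw\big]\ge2\vr^T\vw-\vw^T(\mK+\rho\mI)\vw=D_\rho(\vx).
\]
This is \EQ{eq:progress}. Combining it with \EQ{eq:pyth} and \EQ{eq:envbound} gives \EQ{eq:rate}. The farthest block does at least as well as the average for every $\rho>\rho_n^\star$, and we let $\rho$ decrease to $\rho_n^\star$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:helly}]
By \EQ{eq:progress}, $D_\rho(\vx)\le R^2$ for all $\rho>\rho_n^\star$. So the minimizer $\vy_\rho$ lies in the ball of radius $R$ about $\vx$, and $\sum_if_i(\vy_\rho)_+^2\le\rho(R^2-\norm{\vy_\rho-\vx}^2)$. Take a limit point as $\rho$ decreases to $\rho_n^\star$.
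\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cara}]
Suppose first that $X$ takes the values $\vx_1,\dots,\vx_M$ with probabilities $p_i>0$. We may assume that $M>n$ and $\E X=\bm0$. Let $\vw$ be the unit vector with $w_i=\sqrt{p_i}$, and let $\mK_0$ be the Gram matrix of the vectors $w_i\vx_i$. Then $\mK_0\vw=\bm0$, and the eigenvalues of $\mK_0$ on $\vw^\perp$ are $\lambda_1,\dots,\lambda_{M-1}$. Apply Theorem~\ref{thm:main} with $J=[M]$ to
\[
\mK=\mK_0+\delta\mI+\delta^{-1}\vw\vw^T .
\]
Since $\vw$ is an eigenvector of $\mK$, the first inequality in \EQ{eq:main} and the identity in \EQ{eq:omega} give
\[
\E\big[(\hw-\vw)^T\mK(\hw-\vw)\big]\le\vw^T(\mO^{-1}-\mK)\vw=\rho_n(\lambda_1+\delta,\dots,\lambda_{M-1}+\delta).
\]
Put $q_i=w_i\hat w_i$. For some outcome, the nonnegative $n$-sparse vector $\vq$ satisfies
\[
\Big\|\sum_iq_i\vx_i\Big\|^2+\frac1\delta\Big(\sum_iq_i-1\Big)^2\le\rho_n(\lambda_1+\delta,\dots,\lambda_{M-1}+\delta).
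\]
These vectors stay bounded as $\delta\to0$. Any limit point is an $n$-sparse probability vector with $\norm{\sum_iq_i\vx_i}^2\le\rho_n(\lambda)$.

For general $X$, apply this to the empirical distributions of independent samples. Almost surely their means converge in norm and their covariances converge in trace norm, so the eigenvalues converge in $\ell_1$. Parts (c) and (b) of Lemma~\ref{lem:rho} finish the proof.
\end{proof}

\section{Selection in Low Dimension}

For Theorem~\ref{thm:cheap} we replace volume sampling by a cruder rounding. It is the cube method of \citet{deville}, with directions chosen so that the variance stays comparable to that of independent sampling, as in \citet{bansal}. Its multipliers are bounded above as well as below, which is what Gauss-Seidel needs. We write $\mK_{(j)}$ for the spectral truncation of $\mK$ to its leading $j$ eigenpairs, and $\circ$ for the entrywise product.

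\begin{lemma}\label{lem:cube}
In the setting of Theorem~\ref{thm:cheap}, let $\vw\in\reel^M$. In $O(Mk^3)$ operations one can draw $\vth\in[0,2M/k]^M$ with at most $3k+1$ nonzero entries, such that $\E[\theta_i]=1$ for all $i$ and
\[
\E\big[(\vth\circ\vw)^T\mK(\vth\circ\vw)\big]\le\vw^T(\mK_{(2k)}+\bar\rho\mI)\vw .
\]
\end{lemma}
\begin{proof}
Write $\mK=\mL\mL^T+\mB$, where $\mL\mL^T=\mK_{(k)}$ and $\mL$ has $k$ columns. Let $\Lambda=\Tr\mB=\sum_{i>k}\lambda_i$, and set
\[
p_i=\min\Big\{1,\ \frac k2\Big(\frac{\mB_{ii}}\Lambda+\frac1M\Big)\Big\},\qquad v_i=\frac{w_i}{p_i},\qquad\tilde\mB=\diag(\vv)\,\mB\diag(\vv).
\]
Let $\mD$ be the diagonal part of $\tilde\mB$. Note that $\sum_ip_i\le k$, $p_i\ge k/(2M)$, and $\mB_{ii}(1-p_i)/p_i\le2\Lambda/k$.

Start from $\vxi=\vp$. While at least $2k+2$ coordinates of $\vxi$ lie in $(0,1)$, choose a set $W$ of exactly $2k+2$ of them. The vectors $\vu$ supported in $W$ with $\sum_iu_i=0$ and $\mL^T(\vv\circ\vu)=\bm0$ form a space of dimension at least $k+1$.

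The matrix $\tilde\mB_W-2\mD_W$ has at most $k$ positive eigenvalues. To see this, discard the zero rows of $\tilde\mB_W$ and scale the rest to unit diagonal. The result is positive semidefinite with trace at most $2k+2$, so at most $k$ of its eigenvalues exceed $2$. Hence the space above contains some $\vu\ne\bm0$ with $\vu^T\tilde\mB\vu\le2\vu^T\mD\vu$, and symmetric elimination finds one in $O(k^3)$ operations. Move $\vxi$ to one of the two points where the line $\vxi+\reel\vu$ leaves $[0,1]^M$, with probabilities that preserve its mean.

Each step fixes another coordinate at $0$ or $1$, so there are at most $M$ steps. At the end at most $2k+1$ coordinates are fractional. At most $k$ equal $1$, because the sum is preserved. Put $\theta_i=\xi_i/p_i$. Then $\vth\circ\vw-\vw=\vv\circ(\vxi-\vp)$ has mean zero and is annihilated by $\mL^T$. Martingale increments are orthogonal, so the bound on each step adds up to
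\[
\E\big[(\vxi-\vp)^T\tilde\mB(\vxi-\vp)\big]\le2\sum_i\mD_{ii}\,{\rm Var}(\xi_i)\le2\sum_i\mD_{ii}\,p_i(1-p_i)\le\frac{4\Lambda}k\norm{\vw}^2 .
\]
Thus $\E[(\vth\circ\vw)^T\mK(\vth\circ\vw)]\le\vw^T\mK\vw+4\Lambda\norm{\vw}^2/k$. Finally $\lambda_{2k+1}\le\Lambda/k$, so $\mK\preceq\mK_{(2k)}+(\Lambda/k)\mI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cheap}]
Let $\vx$ be the iterate, $\vr=\mA\vx-\vb$, and $\bar\mK=\mK_{(2k)}+\bar\rho\mI$. Note that $\bar\mK\preceq\mK+\bar\rho\mI$.

(a) Let $\vw$ maximize $2\vr^T\vw-\vw^T\bar\mK\vw$ over $\vw\ge0$. The identity \EQ{eq:attain} holds for every $\rho>0$, so this maximum is at least $D_{\bar\rho}(\vx)$. Draw $\vth$ from Lemma~\ref{lem:cube} and let $S$ be its support. Applying \EQ{eq:dual} to $\vth\circ\vw$ gives $\E\dist^2(\vx,C_S)\ge D_{\bar\rho}(\vx)$. Now use \EQ{eq:pyth} and \EQ{eq:envbound}.

(b) Let $\tau=\lambda_N/(\lambda_N+\bar\rho)$, so that $\tau\bar\mK\preceq\mA$. Since $\bar\rho\ge5(N-k)\lambda_N/k$ and $k\le N/3$, we also have $\tau\le k/(2N)$. Let $\vh$ minimize the model
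\[
m(\vh)=2\vr^T\vh+\tau\vh^T\bar\mK\vh+\sum_i\big(\psi_i(x_i+h_i)-\psi_i(x_i)\big).
\]
The model is bounded above by $\phi(\vx+\cdot)-\phi(\vx)$, so $m(\vh)\le\min\phi-\phi(\vx)$. Draw $\vth$ from Lemma~\ref{lem:cube} with $\vw=\vh$ and let $S$ be its support. Each $\tau\theta_i$ lies in $[0,1]$, so convexity gives
\[
\psi_i(x_i+\tau\theta_ih_i)-\psi_i(x_i)\le\tau\theta_i\big(\psi_i(x_i+h_i)-\psi_i(x_i)\big).
\]
Taking expectations and using the lemma for the quadratic term,
\[
\E\phi(\vx+\tau\vth\circ\vh)-\phi(\vx)\le\tau\,m(\vh)\le-\tau\big(\phi(\vx)-\min\phi\big).
\]
Exact minimization over the coordinates in $S$ does at least as well.

In both cases write $\mK_{(2k)}=\mL\mL^T$ with $2k$ columns, and substitute $\norm{\mL^T\vw}^2=\max_{\vu}(2\vu^T\mL^T\vw-\norm{\vu}^2)$. For fixed $\vu\in\reel^{2k}$ the auxiliary problem separates into $M$ strongly convex scalar problems, so its dual has $2k$ variables. In case (a), for instance, one minimizes $\norm{\vu}^2+\norm{(\vr-\mL\vu)_+}^2/\bar\rho$ and sets $\vw=(\vr-\mL\vu)_+/\bar\rho$.
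\end{proof}

\section{Examples}

\paragraph{The regular simplex.} Let $\va_1,\dots,\va_{N+1}$ be unit vectors in $\reel^N$ with pairwise inner products $-1/N$, and let $n\le N$. All nonzero eigenvalues of $\mK$ equal $(N+1)/N$, so $\rho_n=(N+1)(N-n+1)/(nN)$. Take the inequalities $\va_i^T\vy\le-1$ and the point $\vx=\bm0$. Since $\sum_i\va_i=\bm0$, the minimizer in \EQ{eq:env} is $\vy=\bm0$, and $D_\rho(\bm0)=(N+1)/\rho$. Every $n$-block has $\mK_S\bm1=\frac{N-n+1}N\bm1$. Its multipliers are therefore positive, and
\[
\dist^2(\bm0,C_S)=\bm1^T\mK_S^{-1}\bm1=\frac{nN}{N-n+1}=D_{\rho_n}(\bm0).
\]
So \EQ{eq:progress} fails for every $\rho<\rho_n$, however the block is chosen, and Corollary~\ref{cor:helly} holds with equality. The uniform distribution on the $\va_i$ gives equality in the first bound of Corollary~\ref{cor:cara}, both sides being $(N-n+1)/(nN)$.

\paragraph{The orthant.} For $\mA=\mI$, $\vb=\bm0$ and $\vx=\bm1$, every $n$-block removes a fraction $n/N$ of the squared distance. Here $H=1$, and Theorem~\ref{thm:rate} guarantees $n/(N+1)$.

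\paragraph{A narrow cone.} Let $\vv_1,\dots,\vv_n$ be unit vectors in $\reel^{n-1}$ with pairwise inner products $-1/(n-1)$, and let $\va_i=(L\vv_i,1)$ for a large $L$. The cone $\{\vy:\va_i^T\vy\le0\text{ for all }i\}$ is narrow, but it opens up when any one facet is dropped. This is the example behind Theorem~\ref{thm:oblivious}.

\begin{proof}[Proof of Theorem~\ref{thm:oblivious}]
Take $L=n2^{n+1}$, and let $\mA$ contain four copies of each $\va_i^T$. The last coordinate vector $\vx_0=(\bm0,1)$ is an eigenvector of $\mA^T\mA$ with eigenvalue $4n$. Hence $\rho_n=1/\Tr[(\mA^T\mA)^{-1}]<4n$.

For each $i$, call one copy \emph{tight} and give it right side $0$. Give the other three copies right side $n$. Then $C$ is the cone above. Any $\vy$ becomes feasible when $\max_i(\va_i^T\vy)_+$ is subtracted from its last coordinate, so \EQ{eq:hoffman} holds with $H=1$. Summing the tight inequalities shows that the last coordinate is nonpositive on $C$. As $\bm0\in C$, we get $\dist(\vx_0,C)=1$.

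Suppose a block $S$ misses the tight copy of $\va_j$. The point $\vz=((n-1)\vv_j/L,\,1)$ has $\va_j^T\vz=n$ and $\va_i^T\vz=0$ for $i\ne j$, so it lies in $C_S$. Projection onto $C_S$ does not increase the distance to $\vz$, and $\norm{\vz-\vx_0}\le n/L$. Thus
\[
\norm{\vx_{t+1}-\vx_0}\le\norm{\vx_t-\vx_0}+2n/L .
\]
If each of the first $t=2^{n-1}$ blocks misses a tight copy, then $\norm{\vx_t-\vx_0}\le1/2$ and so $\dist(\vx_t,C)\ge1/2$.

Now choose the tight copies uniformly and independently. A block with $s_i$ copies of $\va_i$ and $\sum_is_i\le2n$ contains all of the tight copies with probability $\prod_i(s_i/4)\le2^{-n}$. By the union bound, with probability at least $1/2$ none of the first $2^{n-1}$ blocks does. By averaging, the same holds for some fixed choice of $\vb$.
\end{proof}

\section{Conclusion}

The rate that volume sampling achieves for equations is also achieved for linear inequalities, with the same block size and with the Hoffman constant in place of $1/\sigma_{\min}$. It extends to convex inequalities that have an error bound, through the spectra of their subgradients. The reason is Lemma~\ref{lem:delete}: a row whose mean multiplier vanishes can be removed from a volume sample without loss. The same ratio $\vol_n/\vol_{n-1}$ gives quantitative forms of the theorems of Helly and Carath\'eodory.

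Our bounds count block projections, and we make no claim that the total running time improves on other solvers for linear feasibility. Sharpness has been shown for flat spectra only. For Gauss-Seidel with separable convex terms we obtain the tail bound up to constants. Whether the exact gap of \citet{entezari} is attainable there with blocks of size $n$ remains open.

\end{document}
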